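# A Short Analysis of Lower Set Counting on Matrix Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Soons studied a query strategy that learns a monotone binary classifier by splitting the remaining classification functions as evenly as possible. His main result concerns an $N\times M$ matrix order with gaps. Each query can be selected in $O(NM)$ operations, and the expected number of queries is within a factor $4\ln h$ of optimal, where $h$ is the number of classification functions.

We derive both claims from one observation: if every element of $A$ lies below every element of $B$, then a lower set contains $A$ or avoids $B$. This gives the counting recursions directly, gaps included. It also shows that some vector lies in between a quarter and three quarters of the lower sets, which replaces the general theory of greedy decision trees. The proof is self-contained and gives the factor $2.41$ in place of $4\ln h$.

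# 1 Introduction

A bank wants to sort a pile of loan applications by income and savings. If an expert rejects one application, then every application that is no better on either count can be rejected too. An acceptance spreads upward in the same way. Since the expert's time is costly, it is natural to ask about the application whose outcome is most uncertain. This paper gives a short proof that, with two attributes, this rule is cheap to apply and close to optimal.

## 1.1 Active learning and monotonicity

A *matrix order* is a set $X\subseteq\{1,\dots,N\}\times\{1,\dots,M\}$ of attribute vectors, ordered by

$$(i,j)\preceq(i',j')\iff i\le i'\text{ and }j\le j'.$$

The first coordinate is the *row* and the second is the *column*. Cells outside $X$ are *gaps*. Repeated vectors share a label, so we keep one copy of each.

A subset of a poset is a *lower set* if it contains everything below each of its members. *Upper sets* are defined dually. A function $f:X\to\{0,1\}$ is monotone exactly when $f^{-1}(0)$ is a lower set. The learner therefore has to identify an unknown lower set $L$ by queries of the form "is $x\in L$?".

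Let $h$ be the number of lower sets of $X$, all taken to be equally likely, and let $p_x$ be the fraction that contain $x$. Let $Q^*$ be the smallest expected number of queries of any strategy that identifies $L$.

The strategy MATRIX of Soons [9] queries a vector that splits the lower sets consistent with the previous answers as evenly as possible. Ties are broken arbitrarily, and it stops when one lower set is left.

## 1.2 Research objective

The main result of [9], proved in its Chapter 3 and restated in its Section 8.1, has two parts:

1. The number $h$ and all the values $p_x$ can be computed in $O(NM)$ operations.
2. MATRIX makes at most $4Q^*\ln h$ queries in expectation.

As in [9], an arithmetic operation has unit cost. Our objective is the following.

*Can both parts be proved from scratch by one elementary argument?*

For the first part, Soons counts the lower sets of a full matrix, corrects for the duplicates created by gaps, and then gives a separate quadrant argument for the $p_x$. The tables and recursions below are his, up to indexing. We change their derivation.

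For the second part, Soons invokes Dasgupta's theorem [3] on greedy querying for arbitrary hypothesis classes. Other analyses in that generality include those of Kosaraju, Przytycka and Borgstrom [6], Adler and Heeringa [1], and Li, Liang and Mussmann [7]. They compare the progress of the greedy tree with that of an optimal tree. The recent simplification by Szyfelbein [11] concerns a different algorithm and relies on an approximation algorithm for maximum coverage.

Another route is to show that a well balanced query always exists. Bshouty and Makhoul [2], building on Moshkov and Hegedüs (see [5]), do this by examining the majority labeling. For lower sets, their bound depends on the size of the whole boundary of that labeling. Linial and Saks [8] proved the much harder theorem that every nonempty finite poset has an element with $\delta\le p_x\le1-\delta$, where $\delta=(3-\log_2 5)/4\approx0.17$. Their theorem already implies a constant factor, about $3.7$, for MATRIX.

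We follow the plan of Linial and Saks, but prove the required balance directly by looking at just two vectors. The closest work in this respect is that of Faigle, Lovász, Schrader and Turán [4], who obtain the constant $1/4$ for series-parallel and interval orders, and that of Steiner [10] on counting and searching in two-dimensional orders. These two papers are cited from memory, and we claim no priority for the constant $1/4$. Dividing the elements according to the size of $p_x$, and comparing lower sets that differ in one element, are standard devices in this area. No result from the literature is assumed below.

## 1.3 Structure of this paper

Section 2.1 proves the one lemma we need. Sections 2.2 and 2.3 apply it to counting, and Section 2.4 applies it to find a central vector. Section 2.5 concludes the proof, and Section 3 returns to the objective.

# 2 Querying matrix orders

## 2.1 Lower sets and upper sets

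Write $\ell(P)$ for the number of lower sets of a finite poset $P$, so that $\ell(\emptyset)=1$. Subsets carry the induced order. A set *avoids* $B$ if it is disjoint from $B$. We write $A\preceq B$ if $a\preceq b$ for all $a\in A$ and $b\in B$.

**Lemma 1.** *Let $A$ be a lower set and $B$ an upper set of $P$, and let $R=P\setminus(A\cup B)$.*

*(a) If $A$ and $B$ are disjoint, the lower sets of $P$ that contain $A$ and avoid $B$ are exactly the sets $A\cup K$ with $K$ a lower set of $R$.*

*(b) If $A\preceq B$, then every lower set of $P$ contains $A$ or avoids $B$, and*

$$\ell(P)=\ell(P\setminus A)+\ell(P\setminus B)-\begin{cases}\ell(R)&\text{if }A\cap B=\emptyset,\\0&\text{otherwise.}\end{cases}\tag{1}$$

*Proof.* (a) A lower set of $P$ meets $R$ in a lower set of $R$. Conversely, let $K$ be a lower set of $R$. An element below a member of $K$ cannot be in the upper set $B$, so it is in $A$ or in $K$. Hence $A\cup K$ is a lower set of $P$.

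(b) A lower set that contains an element of $B$ contains all of $A$. By (a), with one of the two sets taken empty, $\ell(P\setminus A)$ lower sets contain $A$ and $\ell(P\setminus B)$ avoid $B$. The last term of (1) counts those that do both. □

## 2.2 Counting lower sets

For $0\le i\le N$ and $0\le j\le M$, cutting after row $i$ and column $j$ divides $X$ into four quadrants:

| | columns $\le j$ | columns $>j$ |
|---|---|---|
| rows $>i$ | $NW_{i,j}$ | $NE_{i,j}$ |
| rows $\le i$ | $SW_{i,j}$ | $SE_{i,j}$ |

Put $D(i,j)=\ell(SE_{i,j})$ and $E(i,j)=\ell(NW_{i,j})$. Then $h=D(N,0)$, and the empty quadrants give the start values

$$D(0,j)=D(i,M)=E(N,j)=E(i,0)=1.$$

Let $g(i,j)$ be $1$ if $(i,j)$ is a gap and $0$ otherwise.

**Proposition 1.** *For $1\le i\le N$ and $1\le j\le M$,*

$$\begin{aligned}
D(i,j-1)&=D(i,j)+D(i-1,j-1)-g(i,j)\,D(i-1,j),\\
E(i-1,j)&=E(i,j)+E(i-1,j-1)-g(i,j)\,E(i,j-1).
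\end{aligned}$$

*Proof.* In $P=SE_{i,j-1}$, let $A$ consist of the vectors in column $j$ and $B$ of those in row $i$. Then $A$ is a lower set, $B$ is an upper set, and $A\preceq B$. They are disjoint exactly when $(i,j)$ is a gap. So the first equation is (1). The second follows by exchanging rows and columns. □

## 2.3 Class label probabilities

Let $C(i,j)=\ell(X\setminus SW_{i,j})$, the number of lower sets of $X$ that contain $SW_{i,j}$. The start values are $C(0,j)=h$. A lower set contains a vector $x=(i,j)\in X$ exactly when it contains $SW_{i,j}$, so $p_x=C(i,j)/h$.

**Proposition 2.** *For $1\le i\le N$ and $1\le j\le M$,*

$$C(i-1,j)-C(i,j)=D(i-1,j)\,\bigl(E(i-1,j)-E(i,j)\bigr).$$

*Proof.* In $P=X$, take $B=NE_{i-1,j}$ and $A=SW_{k,j}$, where $k$ is $i-1$ or $i$. These sets are disjoint and $A\preceq B$. The rest of $X$ consists of $SE_{i-1,j}$ and $NW_{k,j}$. No vector of one is comparable to a vector of the other, so their lower sets combine freely. Thus (1) reads

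$$h=C(k,j)+\ell(X\setminus B)-D(i-1,j)\,E(k,j).$$

Subtract the equation for $k=i$ from the one for $k=i-1$. □

## 2.4 A central vector

The same lemma shows that a good query is always available.

**Proposition 3.** *Every nonempty matrix order has a vector $x$ with $\frac14\le p_x\le\frac34$.*

*Proof.* Let $L$ be a uniformly random lower set. Let $A_x$ and $B_x$ be the sets of vectors strictly below and strictly above $x$. If $L$ contains $A_x$ but not $x$, adding $x$ gives a lower set. If $L$ avoids $B_x$ but contains $x$, removing $x$ gives a lower set. Both operations are injective, so

$$\Pr(L\text{ contains }A_x)\le2p_x,\qquad \Pr(L\text{ avoids }B_x)\le2(1-p_x).\tag{2}$$

Suppose that every vector is either *low*, meaning $p_x>\frac34$, or *high*, meaning $p_x<\frac14$. Both kinds occur, because by (2) a minimal vector has $p_x\ge\frac12$ and a maximal vector has $p_x\le\frac12$.

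Let $a$ be the low vector with the largest row, breaking ties by largest column. Let $b$ be the high vector with the smallest column, breaking ties by smallest row. By these choices, every $u\in A_b$ is low and every $v\in B_a$ is high. For all such $u$ and $v$, therefore,

$$\operatorname{row}(u)\le\operatorname{row}(a)\le\operatorname{row}(v),\qquad
\operatorname{col}(u)\le\operatorname{col}(b)\le\operatorname{col}(v).$$

So $A_b\preceq B_a$, and by Lemma 1(b) every lower set contains $A_b$ or avoids $B_a$. But by (2), each of these two events has probability less than $\frac12$. This is a contradiction. □

## 2.5 Performance analysis

**Theorem 1.** *Let $X$ be a nonempty $N\times M$ matrix order with arbitrary gaps.*

1. *The number $h$ and all the values $p_x$ can be computed in $O(NM)$ operations, and each query of MATRIX can be selected within the same bound.*
2. *Whatever the true classification function, the number $q$ of queries made by MATRIX satisfies*

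$$q\;\le\;\log_{4/3}h\;\le\;2.41\,Q^*\;\le\;4Q^*\ln h.$$

*Proof.* Use Propositions 1 and 2 to fill in $D$ by increasing $i$ and decreasing $j$, then $E$ by decreasing $i$ and increasing $j$, and then $C$ by increasing $i$. Each entry takes a constant number of operations, and the tables give $h$ and all $p_x$.

At any stage of querying, let $A$ be the set of vectors at or below one that received label $0$, and $B$ the set of those at or above one that received label $1$. The consistent lower sets are those that contain $A$ and avoid $B$. By Lemma 1(a), they correspond to the lower sets of $X\setminus(A\cup B)$. This is again a matrix order, with more gaps, so the same computation selects the next query. This proves part 1.

By Proposition 3, applied to this remaining order, each query of MATRIX leaves at most three quarters of the consistent lower sets, whichever answer is given. The true lower set always remains. Hence $1\le(3/4)^q h$, that is, $q\le\log_{4/3}h$.

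Next comes the usual information bound. Suppose an optimal strategy identifies $L$ after $q^*(L)$ queries. If it is given fair coin flips as answers, it follows the run belonging to $L$ with probability $2^{-q^*(L)}$. These events are disjoint for different $L$, so by convexity

$$2^{-Q^*}\le\frac1h\sum_L2^{-q^*(L)}\le\frac1h.$$

Thus $\log_2h\le Q^*$, and $\log_{4/3}h\le Q^*/\log_2(4/3)\le2.41\,Q^*$. Finally, $h\ge2$ gives $4\ln h\ge4\ln2>2.41$. □

# 3 Conclusion and discussion

## 3.1 Conclusion

*Can both parts be proved from scratch by one elementary argument?*

They can, by using Lemma 1 for three choices of $A\preceq B$. A column and a row give the number of lower sets, with no separate treatment of gaps. Two opposite quadrants give the class label probabilities. The vectors below $b$ and those above $a$ give a central vector.

After that, MATRIX is analyzed like ordinary binary search, and the only fact needed about the optimal strategy is that a query has two possible answers. The guarantee is also stronger than the one in [9]: the factor is constant, and the bound holds for every target function as well as on average.

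## 3.2 Further research

The constant $\frac14$ in Proposition 3 is best possible. Take the vectors $(t,k+1-t)$ and $(k+t,2k+1-t)$ for $1\le t\le k$. They form two antichains of size $k$, one entirely below the other. There are $2^{k+1}-1$ lower sets, and every vector has

$$\min(p_x,1-p_x)=\frac{2^{k-1}}{2^{k+1}-1},$$

which tends to $\frac14$. This does not show that the factor $2.41$ is best possible, since poorly balanced queries need not follow one another. An analysis of several consecutive queries might lower it.
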